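# Density Estimation in Several Populations When Membership Probabilities Must Be Learned: Minimax Limits

Claude

*Autonomous unpublished manuscript*

Methods for estimating densities under uncertain population membership commonly require membership probabilities that are known or root-$n$ consistent. We determine how far this requirement can be weakened. The probabilities vary over $d$ strata of comparable size, the trait is independent of the stratum within each population, and membership is recorded only in a separate sample of size $m$. For a fixed number of populations with bounded densities on $[0,1]$, and a target of Sobolev smoothness $\beta\ge1$, we find the minimax integrated squared error up to constants. The result holds for all sample sizes and every sufficiently small lower bound on the variation between strata. With that bound fixed, the usual rate $n^{-2\beta/(2\beta+1)}$ is attainable if and only if $m$ is at least of order $d+n^{2\beta/(2\beta+1)}$, whereas root-$n$ probabilities need order $nd$. Below this threshold a new nonparametric rate appears, and two populations behave differently from three. For many equally likely strata with independent, identically distributed probability vectors, we also find the exact minimax constant.

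KEY WORDS: Empirical Bayes; Minimax lower bound; Pinsker constant; Reference sample; Uncertain membership.

## 1. INTRODUCTION

Consider a trait $S$ measured on $n$ individuals, each belonging to one of $P\ge2$ populations with densities $\mathbf f=(f_1,\ldots,f_P)^{\mathrm T}$. No one's population is recorded, but individual $i$ carries a vector $Q_i$ of membership probabilities. Ma, Hart, and Carroll (2011) estimated $f_j$ by weighted least squares. With constant weights, a kernel $K_h$, and $e_j$ the $j$th unit vector, their estimator is

$$
\widehat f_j(s)=e_j^{\mathrm T}\Big(\sum_{i=1}^n Q_iQ_i^{\mathrm T}\Big)^{-1}\sum_{i=1}^n Q_iK_h(S_i-s).\tag{1}
$$

Its squared error is of order $n^{-4/5}$ for twice differentiable densities. They took the probabilities to be known, or estimated at the root-$n$ rate so that their error is negligible. We ask how little information about the probabilities will do, and what every estimator must lose when there is less.

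The question matters when probabilities come from a large table. In studies of racial disparities, for example, they are assigned by surname and neighborhood from an external source (Kallus, Mao, and Zhou 2019; McCartan et al. 2023). If the table has $d$ cells and is built from $m$ records, root-$n$ accuracy in each cell requires $m$ to be at least of order $nd$.

Let $W\in\{1,\ldots,d\}$ denote the cell, or stratum, and let $Z=e_j$ indicate population $j$. We assume that

$$
\mathrm{pr}(W=w)=p_w,\qquad E(Z\mid W=w)=q_w,\qquad S\mid(W,Z=e_j)\sim f_j .
$$

Thus $S$ has density $q_w^{\mathrm T}\mathbf f$ in stratum $w$, as in the model behind (1). We observe a *main sample* of $n$ independent copies of $(W,S)$ and an independent *reference sample* of $m$ independent copies of $(W,Z)$. The $p_w$, $q_w$, and $f_j$ are unknown. Our target is $f_1$.

To describe the results, take smoothness $\beta=2$, strata of comparable size, and a fixed, small lower bound on the variation of the $q_w$. Then the rate $n^{-4/5}$ is attainable exactly when $m\gtrsim d+n^{4/5}$. This includes designs in which a fixed fraction of the strata have no reference record. Consistency requires $d=o(nm)$ when $P=2$, and also $d=o(m^2)$ when $P\ge3$. When there are $d\gg n^{4/5}$ equally likely strata with randomly drawn $q_w$, we find the exact first-order cost of learning the probabilities. It vanishes if and only if $m/d\to\infty$.

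Work with known probabilities includes Sugakova (1999) and Yu, Li, and Qin (2014). With unknown probabilities and no labels, Fan, Ke, and Shi (2026) obtained minimax rates from grouped observations under anchor conditions that separate the densities. Abraham, Gassiat, and Naulet (2023) showed how rates in two-state hidden Markov models deteriorate as the densities approach each other. Our spectral step uses their idea of first estimating a separating direction. Like Ma et al. (2011), we assume no separation, and densities may coincide.

Our problem is also related to two-sample instrumental variable regression (Angrist and Krueger 1992, 1995), with $W$ as the instrument. The closest work is that of Schur et al. (2026). They showed that the usual estimator is biased when the sample sizes are proportional to $d$, and obtained a consistent estimator of a finite-dimensional coefficient by sample splitting. We treat a whole density, allow any relation among $n$, $m$, and $d$, and prove matching lower bounds. We know of no earlier minimax rate or constant for this problem.

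Section 2 constructs the estimators. Section 3 states the lower bounds and shows that they are attained. Section 4 works out two examples, and Section 5 discusses limitations. Conditions and proofs are in the Appendix.

## 2. ESTIMATION

Write $\varphi_l(s)=\sqrt2\cos(\pi ls)$ and $\alpha=2\beta/(2\beta+1)$. We use $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L_2$ norm of a function or the operator norm of a matrix. Let $V=\{v\in\mathbb R^P:\mathbf 1^{\mathrm T}v=0\}$. The information in the strata is measured by a number $\lambda$ such that $\mathrm{var}(v^{\mathrm T}q_W)\ge\lambda|v|^2$ on $V$. Put

$$
N_0=m^2\lambda^2/d,\qquad N_1=nm\lambda^2/d,\qquad N_2=n^2\lambda^2/d .
$$

Up to constants, $N_k/\lambda^2$ is the expected number of pairs of records that share a stratum and have $k$ members in the main sample.

### 2.1 Basic Estimator

Let $b(W)\in\mathbb R^d$ have $\sqrt d$ in position $W$ and zeros elsewhere. Set $X=\mathrm{cov}\{b(W),Z\}$ and $\bar q=EZ$. For a function $g$ with $\|g\|=1$, let $\vartheta(g)=\int g\mathbf f$, and let $\delta=\delta(g)$ be its orthogonal projection on $V$. Because $X\mathbf 1=0$,

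$$
y\equiv\mathrm{cov}\{b(W),g(S)\}=X\delta,\qquad \vartheta_1(g)=Eg(S)+(e_1-\bar q)^{\mathrm T}\delta.\tag{2}
$$

Divide the main sample into four parts of $\lfloor n/8\rfloor$ pairs, and the reference sample into six parts of $\lfloor m/12\rfloor$ pairs. Within a part, we estimate a covariance $\mathrm{cov}(b,T)$ by averaging $(b-b')(T-T')^{\mathrm T}/2$ over the pairs.

1. Compute estimates $\widetilde y$ and $\widetilde X$ from the first part of each sample. Let the columns of $U$ be an orthonormal basis for the span of $\widetilde y$ and the columns of $\widetilde X$. This span has dimension at most $P$.
2. Compute $\widehat y$ from the second main part and $\widehat X_1,\ldots,\widehat X_5$ from the other reference parts. Let $\widehat D$ be the entrywise median of the $U^{\mathrm T}\widehat X_k$.
3. Let $\widehat\delta$ minimize $|U^{\mathrm T}\widehat y-\widehat Dv|^2+|v|^2/m$ over $v\in V$. Set $\widehat\vartheta_1(g)=\bar g+(e_1-\bar Z)^{\mathrm T}\widehat\delta$, where $\bar g$ is the mean of $g(S)$ in the second main part and $\bar Z$ is the reference sample mean.

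Including $\widetilde y$ in step 1 lets the trait serve as an instrument when labels are scarce. The basic estimator is

$$
\widehat f_1=1+\sum_{l\le B}\widehat\vartheta_1(\varphi_l)\varphi_l,\qquad B=\big\lceil\min(n\lambda,N_1)^{1/(2\beta+1)}\big\rceil.\tag{3}
$$

### 2.2 A Spectral Estimator

The differences among the densities span at most $P-1$ dimensions, and the main sample carries information about this span. Let

$$
B=\big\lfloor\min\{(n\lambda)^{1/(2\beta+1)},N_2^{1/(4\beta+1)}\}\big\rfloor,\qquad\varphi=(\varphi_1,\ldots,\varphi_B)^{\mathrm T}.
$$

Estimate $A=\mathrm{cov}\{b(W),\varphi(S)\}$ by $\widehat A_1$ and $\widehat A_2$ from the third and fourth main parts. Let $u_1,\ldots,u_B$ be the right singular vectors of $\widehat A_1^{\mathrm T}\widehat A_2$, in decreasing order of singular value, and put $g_l=u_l^{\mathrm T}\varphi$. With both sums restricted to $l\le B$, define

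$$
\widehat f_1=1+\sum_{l<P}\widehat\vartheta_1(g_l)g_l+\sum_{l\ge P}\bar g_l\,g_l.\tag{4}
$$

Labels enter only the first $P-1$ coefficients. In the other directions, the populations are pooled.

### 2.3 An Efficient Estimator

Now let $p_w=1/d$, $d/n^\alpha\to\infty$, and $m/d\to\mu\in(0,\infty]$. Split the reference sample into parts of sizes $m_1$ and $m_0$ such that

$$
m_1/d\to\mu,\qquad m_1/d^2+1/m_0=o(n^{-\alpha}).\tag{5}
$$

One can take $m_0=\lceil(mn^\alpha)^{1/2}\rceil$ if $\mu<\infty$, and $m_1=\lfloor\min(m/2,d^{3/2}n^{-\alpha/2})\rfloor$ if $\mu=\infty$.

Let $Y_w$ be the vector of population counts in stratum $w$ from the first part. If $\mu=\infty$, let $\widehat q_w$ be the vector of relative frequencies. If $\mu<\infty$, use the empirical Bayes rule of Robbins (1956):

$$
\widehat q_w=\widehat t(Y_w),\qquad \widehat t_j(x)\propto(x_j+1)\,\#\{w:Y_w=x+e_j\},\qquad\sum_j\widehat t_j(x)=1.
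$$

Any undefined probability vector is set to $\mathbf 1/P$. Summing over the second part, put $\widehat M=m_0^{-1}\sum\widehat q_WZ^{\mathrm T}$. Also put

$$
\widehat a^{\mathrm T}=e_1^{\mathrm T}\widehat M^{-1},\qquad \widehat c=\frac1d\sum_w(\widehat a^{\mathrm T}\widehat q_w)^2,\qquad B(c)=\Big\{\frac{nL(\beta+1)(2\beta+1)}{\beta c}\Big\}^{1/(2\beta+1)},
$$

where $L$ is the Sobolev bound in condition C1. Define

$$
\widehat f_1=1+\sum_{l\ge1}\big[1-\{l/B(\widehat c)\}^\beta\big]_+\widehat\theta_l\varphi_l,\qquad \widehat\theta_l=\frac1n\sum_{i=1}^n\widehat a^{\mathrm T}\widehat q_{W_i}\varphi_l(S_i).\tag{6}
$$

We truncate (6) to $[0,K]$, where $K$ is the density bound in C1, and use $\widehat f_1=1$ if $\widehat M$ is singular.

Estimator (6) has the form of (1). The kernel is replaced by Pinsker's filter (Efroimovich and Pinsker 1982), and one factor of the Gram matrix is replaced by held-out labels. Treating many first-stage coefficients as random effects goes back at least to Chamberlain and Imbens (2004).

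## 3. MINIMAX PROPERTIES

Let $\mathcal R=\inf\sup E\|\widehat f_1-f_1\|^2$. The infimum is over all estimators based on the two samples, and the supremum is over all models satisfying conditions C1–C3 in the Appendix. Define

$$
\psi=(n\lambda)^{-\alpha}+\min\big\{N_1^{-\alpha},\,N_2^{-2\beta/(4\beta+1)}\big\}+\frac1{m\lambda}+\frac1{N_1}+\frac{I(P\ge3)}{N_0}.\tag{7}
$$

**Theorem 1.** Under C1–C3, there are $\lambda_0>0$, depending only on $P$, and $c,C>0$, depending only on $P,\beta,L,K,\kappa$, such that

$$
c\min(1,\psi)\le\mathcal R\le C\min(1,\psi)
$$

for all $n,m\ge1$, $d\ge P$, and $0<\lambda\le\lambda_0$. The lower bound holds even if $p_w=1/d$ and all $P$ densities lie in the Sobolev class. The upper bound holds for all $\lambda\le1$ and is attained by (3), (4), or the constant 1.

*Remark 1.* Fix $\lambda\le\lambda_0$ and let $n\to\infty$. Then $\mathcal R=O(n^{-\alpha})$ if and only if $m\gtrsim d+n^\alpha$. Sufficiency is immediate from (7). For necessity, the third term forces $m\gtrsim n^\alpha$. The second forces either $m\gtrsim d$ or $d\lesssim n^{1/(2\beta+1)}$, and the latter also gives $d\lesssim m$.

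*Remark 2.* Fix $\lambda\le\lambda_0$ and let $n,m\to\infty$. For $P=2$, uniformly consistent estimation is possible if and only if $d=o(nm)$. It can therefore be possible when no two reference records share a stratum. For $P\ge3$, one needs $d=o(m^2)$ as well, however large the main sample. With two populations, the trait reveals the only direction in which $q_w$ varies. With three, the densities may be linearly dependent, and the trait then misses a direction.

*Remark 3.* The exponent $2\beta/(4\beta+1)$ comes from densities whose differences are no larger than the estimation error. Repeated traits in a stratum detect such differences only through their squares.

For the exact constant, let $q_1,\ldots,q_d$ be drawn independently from a distribution $G$, as in condition C4. Let $\mathcal R_G$ be the minimax risk over C1, with the expectation now including the $q_w$. Let $\mathcal R_G^0$ be the same quantity when the $q_w$ are observed.

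Draw $q\sim G$. Given $q$, let $Y$ have independent $\mathrm{Poisson}(\mu q_j)$ entries, where $q_j$ here denotes the $j$th coordinate. Define

$$
t(Y)=E(q\mid Y),\qquad\mathcal M_\mu=E\{t(Y)t(Y)^{\mathrm T}\},\qquad\mathcal M_\infty=E(qq^{\mathrm T}),\qquad c_\mu=e_1^{\mathrm T}\mathcal M_\mu^{-1}e_1 .
$$

Here $c_\infty$ is the limit of the variance constant of Ma et al. (2011) for estimator (1).

**Theorem 2.** Assume C1 and C4. If $n\to\infty$, $d/n^\alpha\to\infty$, and $m/d\to\mu\in(0,\infty]$, then

$$
\mathcal R_G\sim\{L(2\beta+1)\}^{1/(2\beta+1)}\Big\{\frac{\beta\,c_\mu}{(\beta+1)n}\Big\}^{\alpha}.\tag{8}
$$

The lower bound allows $G$ to be known. Estimator (6) attains (8) without knowing $G$. The risk $\mathcal R_G^0$ satisfies (8) with $c_\infty$ in place of $c_\mu$, and $c_\infty<c_\mu<\infty$ for finite $\mu$.

*Remark 4.* Under C1, C4, and $d/n^\alpha\to\infty$, we have $\mathcal R_G/\mathcal R_G^0\to1$ if and only if $m/d\to\infty$. Indeed, if $m\le\mu d$ along a subsequence, enlarging $m$ to $\lceil\mu d\rceil$ cannot increase the risk, and the ratio then tends to $(c_\mu/c_\infty)^\alpha>1$. In this setting, a table that is consistent at any rate is as good, to first order, as an exact one.

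## 4. EXAMPLES

First take $\beta=2$, fixed $\lambda\le\lambda_0$, $d=n$, and $m\asymp n^\gamma$. Theorem 1 gives $\mathcal R\asymp n^{-r}$, with $r$ as in Table 1.

*Table 1. Minimax exponents when $d=n$ and $m\asymp n^\gamma$*

| $\gamma$ | $[0,\frac49]$ | $[\frac49,\frac12]$ | $[\frac12,\frac59]$ | $[\frac59,\frac56]$ | $[\frac56,1]$ | $[1,\infty)$ |
|---|---|---|---|---|---|---|
| $P=2$ | $\gamma$ | $4/9$ | $4/9$ | $4\gamma/5$ | $4\gamma/5$ | $4/5$ |
| $P\ge3$ | $0$ | $0$ | $2\gamma-1$ | $2\gamma-1$ | $4\gamma/5$ | $4/5$ |

For two populations, enlarging the reference sample from $n^{4/9}$ to $n^{5/9}$ does not change the rate. At $m\asymp n^{1/2}$, the risk is of order $n^{-4/9}$ for two populations and does not tend to zero for three.

Next take $P=2$ in Theorem 2, with the first coordinate of $q$ uniform on $[0,1]$. After $k$ labels, its posterior mean has variance $k/\{12(k+2)\}$. Averaging over a Poisson $k$ gives

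$$
c_\mu=1+\frac{3}{1-2(\mu-1+e^{-\mu})/\mu^2},\qquad c_\infty=4.
$$

For $\beta=2$, the limiting ratio $\mathcal R_G/\mathcal R_G^0$ is about $2.46$, $1.13$, and $1.01$ with an average of 1, 10, and 100 reference records per stratum.

## 5. DISCUSSION

Root-$n$ probabilities are much more than this density problem needs. To keep the known-probability rate, the required size of the reference sample is the sum $d+n^\alpha$ rather than the product $nd$, and no estimator can manage with a smaller order.

Our estimators are designed for their risk bounds. Their tuning uses $\beta$, together with $\lambda$ or with $L$ and $K$, and we have not studied their finite-sample performance. The results do not cover very unequal strata, a growing number of populations, or dependence between $S$ and $W$ within a population. The lower bounds also assume no model linking the $q_w$ across strata. A low-dimensional model, such as the measurement error model of Ma et al. (2011), can make the probabilities far cheaper to learn.

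## APPENDIX

### A.0 List of Regularity Conditions

C1. The constants $\beta\ge1$, $L>0$, and $K\ge1+2\sqrt L$ are fixed. All $f_j$ are densities on $[0,1]$ bounded by $K$. The target $f_1$ belongs to the class $\mathcal F$ of densities $1+\sum_l\theta_l\varphi_l$ with $\sum_ll^{2\beta}\theta_l^2\le L$. (Every member of $\mathcal F$ is bounded by $K$.)

C2. For a fixed $\kappa\ge1$, $\kappa^{-1}\le dp_w\le\kappa$ for all $w$.

C3. $\mathrm{var}(v^{\mathrm T}q_W)\ge\lambda|v|^2$ for all $v\in V$.

C4. $p_w=1/d$, and the $q_w$ are independent draws from a fixed distribution $G$ on the simplex with $E(qq^{\mathrm T})$ nonsingular.

Below, $c$ and $C$ are positive constants that may change from line to line.

### A.1 Proof of Theorem 1: Lower Bound

We use random sign priors, as in nonparametric testing (Ingster and Suslina 2003), with Assouad's lemma and the two-point bound (Tsybakov 2009, chap. 2). Write $H^2=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$.

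**Lemma A.1.** Let $\nu$ be a finite measure. For a function $|\gamma|\le1/2$, let $\mathbb P_\gamma$ be the law of a Poisson process with intensity $(1+\gamma)\nu$, and let $\bar{\mathbb P}_\gamma=(\mathbb P_{-\gamma}+\mathbb P_0+\mathbb P_\gamma)/3$. Then, with norms in $L_2(\nu)$,

$$
H^2(\bar{\mathbb P}_\gamma,\bar{\mathbb P}_{\gamma'})\le C\|\gamma-\gamma'\|^2\min(1,\|\gamma\|^2+\|\gamma'\|^2).
$$

*Proof.* The squared Hellinger distance between Poisson laws is at most that between their intensities. Convexity therefore gives the bound $C\|\gamma-\gamma'\|^2$.

Now suppose that $r^2=\|\gamma\|^2+\|\gamma'\|^2\le1$. The likelihood ratios $\ell_\gamma=d\mathbb P_\gamma/d\mathbb P_0$ satisfy $E_0(\ell_\gamma\ell_{\gamma'})=\exp\langle\gamma,\gamma'\rangle$. Both mixtures have density at least $1/3$ with respect to $\mathbb P_0$, so $H^2$ is at most $3/4$ of the squared $L_2(\mathbb P_0)$ distance between these densities. Hence

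$$
3H^2\le\cosh\|\gamma\|^2+\cosh\|\gamma'\|^2-2\cosh\langle\gamma,\gamma'\rangle=\sum_{k=2,4,\ldots}\frac{\|\gamma^{\otimes k}-\gamma'^{\otimes k}\|^2}{k!}.
$$

Telescoping gives $\|\gamma^{\otimes k}-\gamma'^{\otimes k}\|\le kr^{k-1}\|\gamma-\gamma'\|$. The sum is thus at most $Cr^2\|\gamma-\gamma'\|^2$. ∎

*The prior.* The projection of $e_1$ on $V$ has squared length $(P-1)/P$. We can therefore choose an orthonormal basis $v_1,\ldots,v_{P-1}$ of $V$ with every $e_1^{\mathrm T}v_k=P^{-1/2}$. Let $\xi_w=\sum_k\xi_{wk}v_k$, with the $\xi_{wk}$ independent and uniform on $\{-1,0,1\}$.

Take a linear map $\Lambda:V\to V$ with $\|\Lambda-I\|\le1/2$ and a function $g$ with $\int g=0$. With $\tau^2=8\lambda$, set

$$
p_w=1/d,\qquad q_w=\mathbf 1/P+\tau\Lambda\xi_w,\qquad\mathbf f=\mathbf 1+g\,\Lambda^{-\mathrm T}v_1 .
$$

Then $q_w^{\mathrm T}\mathbf f=1+\tau\xi_{w1}g$, which does not depend on $\Lambda$. For small $\lambda_0$, all entries of $q_w$ are at least $1/(2P)$. The functions $g$ below carry a small constant factor $c_0$, chosen so that $|g|\le1/2$ and all $f_j\in\mathcal F$.

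There is $d_0=d_0(P)$ such that, for $d\ge d_0$, the empirical covariance of the $\xi_w$ is at least $I/2$ on $V$ with probability at least $7/8$. This event implies C3 for every allowed $\Lambda$. Conditioning the prior on it changes each marginal law of the data by at most $1/8$ in total variation. Assume for now that $d\ge d_0$.

*Reduction to Poisson samples.* Replace $n$ and $m$ by independent Poisson sample sizes with these means. Both reach their means with probability at least $1/4$. Thus total variation in the original experiment is at most four times that in the Poisson experiment.

If two choices of $(\Lambda,g)$ have $H\le1/16$ in the Poisson experiment under the unconditioned prior, then their total variation in the original experiment under the conditioned prior is at most $4/16+2/8=1/2$. Because $f_1$ depends only on $(\Lambda,g)$, the testing bounds apply to these marginal laws.

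In the Poisson experiment, strata are independent. Stratum $w$ supplies a process on the disjoint union of $[0,1]$ and $\{1,\ldots,P\}$, with intensities $(n/d)(1+\tau\xi_{w1}g)$ and $(m/d)q_w$.

In each comparison, we select an index $k$ and reveal all $\xi_{wk'}$ with $k'\ne k$, which can only increase $H$. We let $\nu$ be the intensity at $\xi_{wk}=0$, which will be the same under both hypotheses. The full intensity is then $(1+\xi_{wk}\gamma)\nu$, where $|\gamma|\le1/2$ for small $\lambda_0$. We apply Lemma A.1 and sum over strata.

*The nonparametric terms.* Take $\Lambda=I$, $k=1$, and

$$
g_\omega=c_0B^{-\beta-1/2}\sum_{l\le B}\omega_l\varphi_l,\qquad\omega\in\{-1,1\}^B.
$$

For sign vectors differing in one place,

$$
\|\gamma-\gamma'\|^2\le Cc_0^2\,n\lambda B^{-2\beta-1}/d,\qquad\|\gamma\|^2+\|\gamma'\|^2\le C\lambda(m+nB^{-2\beta})/d.
$$

It follows that

$$
H^2\le Cc_0^2\min\{n\lambda B^{-2\beta-1},\ N_1B^{-2\beta-1}+N_2B^{-4\beta-1}\}.\tag{A.1}
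$$

Choose

$$
B=\Big\lceil\min\big[(n\lambda)^{1/(2\beta+1)},\ \max\{N_1^{1/(2\beta+1)},N_2^{1/(4\beta+1)}\}\big]\Big\rceil.
$$

Then $H\le1/16$ for small $c_0$. Because $f_1=1+P^{-1/2}g_\omega$, Assouad's lemma gives $\mathcal R\ge cB^{-2\beta}$. This yields the first two terms of (7), truncated at 1.

*The remaining terms.* Take $g=c_0\varphi_1$ under both hypotheses, and compare

$$
\Lambda=I,\qquad\Lambda'=I+\epsilon v_1v_k^{\mathrm T},\qquad0<\epsilon\le1/2.
$$

Here $k=1$, or $k=2$ if $P\ge3$. The vector $\Lambda'^{-\mathrm T}v_1$ equals $v_1/(1+\epsilon)$ when $k=1$ and $v_1-\epsilon v_2$ when $k=2$. In both cases, $\|f_1-f_1'\|\ge c\epsilon$.

Only the reference intensities differ, so $\|\gamma-\gamma'\|^2\le Cm\lambda\epsilon^2/d$. When $k=2$, the main intensity is entirely part of $\nu$, and $\gamma=\gamma'=0$ on $[0,1]$. With $n_1=m+n$ and $n_2=m$, we therefore have $\|\gamma\|^2+\|\gamma'\|^2\le C\lambda n_k/d$. Thus

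$$
H^2\le Cm\lambda\epsilon^2\min(1,\lambda n_k/d).\tag{A.2}
$$

Taking $\epsilon^2$ to be a small multiple of the minimum below, the two-point bound gives

$$
\mathcal R\ge c\min\Big\{1,\frac1{m\lambda}+\frac d{mn_k\lambda^2}\Big\}.
$$

The case $k=2$ supplies $1/N_0$. The case $k=1$ supplies $1/(m\lambda)$, and also $1/N_1$ when $m\le n$. When $m>n$, we have $N_2<N_1$, so the second term of (7) is already at least $\min(1,1/N_1)$.

*Bounded $d$.* If $P\le d<d_0$, use fixed vectors $\xi_w\in V$ with empirical covariance at least $I/2$ and lengths bounded in terms of $P$, reducing $\lambda_0$ if necessary. The Hellinger bound for unmixed Poisson laws gives (A.1) and (A.2) with each minimum replaced by its first entry. Taking $B=\lceil(n\lambda)^{1/(2\beta+1)}\rceil$ and $\epsilon^2=c\min\{1,(m\lambda)^{-1}\}$ yields

$$
\mathcal R\ge c\min\{1,(n\lambda)^{-\alpha}+(m\lambda)^{-1}\}.
$$

This suffices, because $n\lambda,m\lambda\ge1$ implies $N_1\ge\max(n\lambda,m\lambda)/d_0$ and $N_0\ge m\lambda/d_0$. ∎

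### A.2 Proof of Theorem 1: Upper Bound

The constant estimator has risk at most $L$. We may therefore assume that $\psi$ is below a small constant. Then $n\lambda$, $m\lambda$, and $N_1$ are large, and all parts of the samples are nonempty.

Row $w$ of $X$ is $\sqrt d\,p_w(q_w-\bar q)^{\mathrm T}$, so C2 and C3 give

$$
|Xv|^2\ge\lambda|v|^2/\kappa,\qquad v\in V.\tag{A.3}
$$

Also, $E(bb^{\mathrm T})\preceq\kappa I$ and $E\{g^2(S)\mid W\}\le K$. Hence the unbiased estimates from any part satisfy, for fixed unit vectors $u$ and $v$,

$$
E\{u^{\mathrm T}(\widetilde y-y)\}^2\le C/n,\qquad E\{u^{\mathrm T}(\widetilde X-X)v\}^2\le C/m.\tag{A.4}
$$

Let $\Pi$ be the orthogonal projection on the range of $X$, which has dimension $P-1$. Put $\rho=(m\lambda)^{-1}+I(P\ge3)/N_0$.

**Lemma A.2.** For each fixed $g$ with $\|g\|=1$,

$$
E\{\widehat\vartheta_1(g)-\vartheta_1(g)\}^2\le C\{(n\lambda)^{-1}+N_1^{-1}+|\delta(g)|^2\rho\}.
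$$

*Proof.* Condition on $U$. The errors $z=U^{\mathrm T}(\widehat y-y)$ and $\Xi=\widehat D-U^{\mathrm T}X$ are independent, and $E|z|^2\le C/n$. An entry of $\Xi$ exceeds $x/\sqrt m$ in absolute value only if three of the five underlying errors do. By (A.4), this has probability at most $Cx^{-6}$. Hence $E\|\Xi\|^4\le C/m^2$.

Put $v=\widehat\delta-\delta$. The criterion in step 3 is a nonnegative quadratic. Expanding it about its minimizer gives

$$
|\widehat Dv|^2+|v|^2/m\le|z-\Xi\delta|^2+|\delta|^2/m.
$$

Consequently,

$$
|U^{\mathrm T}Xv|^2+|v|^2/m\le2(1+m\|\Xi\|^2)\big(|z-\Xi\delta|^2+|\delta|^2/m\big).
$$

Let $\sigma$ be the minimum of $|U^{\mathrm T}Xv|$ over unit $v\in V$. Taking expectations,

$$
E|\widehat\delta-\delta|^2\le C\Big(\frac1n+\frac{|\delta|^2}m\Big)E\frac1{\sigma^2+1/m}.\tag{A.5}
$$

Suppose that $\Gamma$ is a random linear map from $V$ into the range of $U$, and that for some $k\ge m$,

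$$
E\{u^{\mathrm T}(\Gamma-X)v\}^2\le C/k
$$

for all fixed unit $u\in\mathbb R^d$ and $v\in V$. With all maps restricted to $V$, this gives $E\|\Gamma-X\|^2\le Cd/k$ and $E\|\Pi(\Gamma-X)\|^2\le C/k$. The event $\|\Pi(\Gamma-X)\|^2\le\lambda/(4\kappa)$ thus fails with probability at most $C/(k\lambda)$.

On this event, (A.3) gives $(Xv)^{\mathrm T}\Gamma v\ge|Xv|^2/2$ for unit $v\in V$. Because $\Gamma v$ lies in the range of $U$,

$$
\frac1{|U^{\mathrm T}Xv|^2}\le\frac{4|\Gamma v|^2}{|Xv|^4}\le C\Big(\frac1\lambda+\frac{\|\Gamma-X\|^2}{\lambda^2}\Big).
$$

Off the event, we use $(\sigma^2+1/m)^{-1}\le m\le k$. Therefore

$$
E\frac1{\sigma^2+1/m}\le C\Big(\frac1\lambda+\frac d{k\lambda^2}\Big).\tag{A.6}
$$

We can always take $\Gamma=\widetilde X$ and $k=m$. If $P=2$ and $n|\delta|^2>m$, then $\delta$ spans $V$, and we can instead define $\Gamma\delta=\widetilde y$, with $k=n|\delta|^2$. For $P=2$, we may thus use $k=\max(m,n|\delta|^2)$, for which $1/n+|\delta|^2/m\le2k/(nm)$.

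In each case, (A.5) and (A.6) give the stated bound for $E|\widehat\delta-\delta|^2$. By (2), the errors in $\bar g$ and $\bar Z$ add only $C(1/n+|\delta|^2/m)$. ∎

For orthonormal $g_1,\ldots,g_r$, Bessel's inequality gives $\sum_l|\delta(g_l)|^2\le PK$. Hence

$$
\sum_{l\le r}E\{\widehat\vartheta_1(g_l)-\vartheta_1(g_l)\}^2\le C\{r/(n\lambda)+r/N_1+\rho\}.\tag{A.7}
$$

Truncating the series at $B$ costs at most $LB^{-2\beta}$. Thus (3) has risk at most $C\{(n\lambda)^{-\alpha}+N_1^{-\alpha}+\rho\}$.

It remains to analyze (4) when $N_2^{-2\beta/(4\beta+1)}<N_1^{-\alpha}$. In this case $B\ge1$. Because $\beta\ge1$,

$$
B^3\le n,\qquad B^5\le n^2/d.\tag{A.8}
$$

Write $\Xi_1=\widehat A_1-A$ and $\Xi_2=\widehat A_2-A$.

**Lemma A.3.** $E\|\Xi_1^{\mathrm T}\Xi_2\|\le C(\sqrt{Bd}+B)/n$.

*Proof.* We use the following form of theorem 3.3 of Giné, Latała, and Zinn (2000). Let $(x_i)_{i\le k}$ and $(x_i')_{i\le k}$ be independent iid samples. Let $h(x,x')$ be bounded, with mean zero in each argument when the other is fixed. Define

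- $h_1^2=Eh^2$;
- $h_2$, the norm of the $L_2$ integral operator with kernel $h$;
- $h_3^2=\max\{\|E(h^2\mid x)\|_\infty,\|E(h^2\mid x')\|_\infty\}$;
- $h_4=\|h\|_\infty$.

Then, for a universal $C$ and every $t>0$, with probability at least $1-Ce^{-t}$,

$$
\Big|\sum_{i,i'}h(x_i,x_{i'}')\Big|\le C\big(kh_1t^{1/2}+kh_2t+k^{1/2}h_3t^{3/2}+h_4t^2\big).
$$

For unit $u,u'\in\mathbb R^B$, both $\Xi_1u$ and $\Xi_2u'$ are averages of $k=\lfloor n/8\rfloor$ iid centered vectors. These vectors have length at most $C\sqrt{dB}$ and covariance at most $CI$. For $h(x,x')=x^{\mathrm T}x'$, this gives $h_1^2\le Cd$, $h_2\le C$, $h_3^2\le CdB$, and $h_4\le CdB$.

A $1/4$-net of the unit sphere can be chosen with at most $9^B$ points. The operator norm is at most twice the maximum of $|u^{\mathrm T}\Xi_1^{\mathrm T}\Xi_2u'|$ over pairs from this net. Taking $t=B\log81+t'$, applying the union bound, and integrating over $t'$, we obtain

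$$
E\|\Xi_1^{\mathrm T}\Xi_2\|\le C\Big(\frac{\sqrt{dB}}n+\frac Bn+\frac{\sqrt d\,B^2}{n^{3/2}}+\frac{dB^3}{n^2}\Big).
$$

By (A.8), each of the last two terms is at most the first. ∎

We next separate the noise along the signal from the remaining noise, in the spirit of Cai and Zhang (2018). We have $A=X\Delta$, where $\Delta$ has columns $\delta(\varphi_l)\in V$. Thus

$$
\widehat A_1^{\mathrm T}\widehat A_2=T_0+T_1,\qquad T_0=\widehat A_1^{\mathrm T}\Pi\widehat A_2,\qquad T_1=\Xi_1^{\mathrm T}(I-\Pi)\Xi_2.
$$

Let $\epsilon=\max(\|\Pi\Xi_1\|,\|\Pi\Xi_2\|)$. By (A.4), $E\epsilon^2\le CB/n$. Also, $\|T_1\|\le\|\Xi_1^{\mathrm T}\Xi_2\|+\epsilon^2$.

Suppose that $B\ge P$, because otherwise the last sum in (4) is empty. The rank of $T_0$ is at most $P-1$, so the $P$th singular value of $T_0+T_1$ is at most $\|T_1\|$. Every unit $u$ in the span of $u_P,\ldots,u_B$ therefore satisfies

$$
2\|T_1\|\ge u^{\mathrm T}T_0u\ge|Au|^2-2\epsilon|Au|-\epsilon^2\ge\tfrac12|Au|^2-3\epsilon^2.
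$$

By (A.3) and Lemma A.3, the supremum over such $u$ obeys

$$
E\sup_u|\Delta u|^2\le C\{(B/N_2)^{1/2}+B/(n\lambda)\}\le CB^{-2\beta}.
$$

Now condition on the third and fourth main parts. By (2), the pooled coefficients in (4) have total squared bias

$$
\sum_{l\ge P}\{(e_1-\bar q)^{\mathrm T}\Delta u_l\}^2\le2\sup_u|\Delta u|^2,
$$

and their total variance is at most $CB/n$. The other coefficients are covered by (A.7) with $r<P$. The risk of (4) is thus at most $C(B^{-2\beta}+N_1^{-1}+\rho)\le C\psi$. ∎

### A.3 Proof of Theorem 2

Constants here may depend on $G$ and $\mu$. The right side of (8) equals

$$
r_n=\frac{\beta\,c_\mu B(c_\mu)}{(\beta+1)n}.
$$

*The constant $c_\mu$.* Let $\mu<\infty$. If $v^{\mathrm T}t(Y)=0$ almost surely, then $0=E(Yq^{\mathrm T}v)=\mu\mathcal M_\infty v$, so $v=0$. Thus $\mathcal M_\mu$ is nonsingular.

The event $Y=0$ has probability $e^{-\mu}$ whatever the value of $q$. Hence

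$$
\mathcal M_\infty-\mathcal M_\mu=E\,\mathrm{cov}(q\mid Y)\succeq e^{-\mu}\mathrm{cov}(q).
$$

Substituting $a=\mathcal M_\infty^{-1}e_1$ in $c_\mu=\max_a(2e_1^{\mathrm T}a-a^{\mathrm T}\mathcal M_\mu a)$ gives $c_\mu\ge c_\infty+e^{-\mu}\mathrm{var}(a^{\mathrm T}q)$. If this variance were zero, $e_1=E(qq^{\mathrm T}a)$ would be proportional to $Eq$. That is impossible, because every entry of $Eq$ is positive.

*An information bound.* Let $B=B(c_\mu)$ and $v=\mathcal M_\mu^{-1}e_1/c_\mu$, so that $e_1^{\mathrm T}v=1$ and $v^{\mathrm T}\mathcal M_\mu v=1/c_\mu$. Consider

$$
\mathbf f=\mathbf 1+vg,\qquad g=\sum_{l<B}\theta_l\varphi_l,\qquad|\theta_l|\le C_1n^{-1/2},
$$

for a fixed $C_1$. Then $\|g\|_\infty=O(B/\sqrt n)\to0$ and $\|g\|^2=O(B/n)$. For large $n$, all $f_j$ are densities bounded by $K$. We claim that the Fisher information for $\theta_l$, with the $q_w$ integrated out, satisfies

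$$
\mathcal I_l\le n\{1/c_\mu+o(1)\},\tag{A.9}
$$

uniformly in $l$ and $\theta$.

The stratum variables are ancillary, and given them the strata are independent. Consider a stratum with $r$ traits and $k$ labels. Put $\eta=v^{\mathrm T}q$, $x=r\|g\|^2$, and $T=\sum_{i\le r}\varphi_l(S_i)$. The score is the conditional expectation, given the data, of

$$
\sum_{i\le r}\frac{\eta\varphi_l(S_i)}{1+\eta g(S_i)}=\eta T-R,\qquad R=\sum_{i\le r}\frac{\eta^2g(S_i)\varphi_l(S_i)}{1+\eta g(S_i)}.
$$

The left side has second moment at most $Cr$. By the Cauchy–Schwarz inequality, $ER^2\le Crx$.

Write $\bar\eta=E(\eta\mid\text{labels})$ and $D=E(\eta\mid\text{labels, traits})-\bar\eta$. Because $\eta$ is bounded, Pinsker's inequality bounds $ED^2$ by a constant times the conditional mutual information between $\eta$ and the traits, given the labels. That information is at most the expected Kullback–Leibler divergence of the law of the traits given $\eta$ from the uniform law. This divergence is at most $rE(\eta^2)\|g\|^2$. Thus $ED^4\le CED^2\le Cx$.

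For $x\le1$, the bound $\theta_l^2\le\|g\|^2$ gives

$$
E(T^2\mid q)\le r(1+C\|g\|_\infty+Cx),\qquad E(T^4\mid q)\le Cr^2.
$$

In particular, $E(D^2T^2)\le Crx^{1/2}$. The score equals $\bar\eta T+DT-E(R\mid\text{data})$, and labels and traits are independent given $q$. By Minkowski's inequality, the information in the stratum is at most

$$
r\{E\bar\eta^2+C\|g\|_\infty+Cx^{1/4}\}.
$$

For $x>1$, the same bound follows from the bound $Cr$.

The counts $r$ and $k$ are independent binomials with means $n/d$ and $m/d$. For finite $\mu$, the Poisson limit shows that the average of $E\bar\eta^2$ over $k$ tends to $v^{\mathrm T}\mathcal M_\mu v$. For $\mu=\infty$, it is at most $v^{\mathrm T}\mathcal M_\infty v$. Size biasing and Jensen's inequality give $d\,Er^{5/4}\le n(1+n/d)^{1/4}$. Finally,

$$
(1+n/d)\|g\|^2=O(B/n+B/d)\to0.
$$

Summing over strata proves (A.9). If the $q_w$ are observed, the argument applies with $\bar\eta=\eta$, $D=0$, and $\mathcal M_\infty$ in place of $\mathcal M_\mu$.

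*Lower bound.* We follow the van Trees approach to Pinsker's bound (Belitser and Levit 1995). Fix $\epsilon\in(0,1)$. Let the $\zeta_l$ be iid with a smooth, compactly supported density having mean 0, variance 1, and Fisher information at most $1+\epsilon$. A smooth truncation of the normal density provides one. Set

$$
\theta_l=s_l\zeta_l,\qquad s_l^2=(c_\mu/n)\{(B/l)^\beta-1\},\qquad\epsilon B\le l<B,
$$

and set the other coefficients to zero. Then $|\theta_l|\le C_1n^{-1/2}$ for some $C_1=C_1(\epsilon)$, and

$$
\sum_ll^{2\beta}s_l^2\to L\,\frac{(\beta+1)(2\beta+1)}\beta\int_\epsilon^1u^\beta(1-u^\beta)\,du<L.
$$

Each $l^{2\beta}\theta_l^2$ is $O(1/B)$. By Hoeffding's inequality, the prior probability that $f_1\notin\mathcal F$ is at most $e^{-cB}$. Estimators may be truncated to $[0,K]$, so $\mathcal R_G$ is at least the Bayes risk minus $K^2e^{-cB}$.

The van Trees inequality bounds Bayes mean squared error below by the reciprocal of the sum of the average Fisher information and the prior's information (Gill and Levit 1995). Applying it to each $\theta_l$, conditionally on the others, and using (A.9), we find that the Bayes risk is at least

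$$
\sum_{\epsilon B\le l<B}\Big[\frac{n\{1+o(1)\}}{c_\mu}+\frac{1+\epsilon}{s_l^2}\Big]^{-1}\ge\frac{1+o(1)}{1+\epsilon}\,\frac{c_\mu B}n\int_\epsilon^1(1-u^\beta)\,du.
$$

Letting $\epsilon\downarrow0$ gives $\liminf\mathcal R_G/r_n\ge1$, and the corresponding bound for $\mathcal R_G^0$.

*Upper bound.* Say that a sequence *converges quickly* if each fixed deviation from its limit has probability $o(n^{-\alpha})$. This property is preserved by maps continuous at the limit. Define

$$
M_n=\frac1d\sum_w\widehat q_wq_w^{\mathrm T},\qquad J_n=\frac1d\sum_w\widehat q_w\widehat q_w^{\mathrm T}.
$$

We first show that both converge quickly to $\mathcal M_\mu$.

Generate each reference record from its stratum and an independent uniform variable. An average over strata of a bounded function of $(q_w,Y_w)$ then depends on $d+m_1$ independent inputs, each of which can change it by $O(1/d)$. By the Efron–Stein inequality and (5), its variance is $O\{(d+m_1)/d^2\}=o(n^{-\alpha})$. If $\mu=\infty$, then $M_n$ and $J_n$ are such averages, and their means tend to $\mathcal M_\infty$.

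If $\mu<\infty$, the Poisson limit shows that each $F_x=d^{-1}\sum_wq_wI(Y_w=x)$ converges quickly to $E\{qI(Y=x)\}$. The proportion of strata with $Y_w=x$ is $\mathbf 1^{\mathrm T}F_x$. The identity

$$
(x_j+1)\,\mathrm{pr}(Y=x+e_j)=\mu\,t_j(x)\,\mathrm{pr}(Y=x)
$$

then shows that $\widehat t(x)$ converges quickly to $t(x)$ whenever $\mathrm{pr}(Y=x)>0$. Now

$$
M_n=\sum_x\widehat t(x)F_x^{\mathrm T},\qquad J_n=\sum_x\widehat t(x)\widehat t(x)^{\mathrm T}\,\mathbf 1^{\mathrm T}F_x.
$$

The terms outside a finite set $\mathcal X$ have total norm at most $1-\sum_{x\in\mathcal X}\mathbf 1^{\mathrm T}F_x$, which converges quickly to $\mathrm{pr}(Y\notin\mathcal X)$. Choosing a large $\mathcal X$ within the support of $Y$ proves the assertion.

Because $E\|\widehat M-M_n\|^2\le1/m_0$, the matrix $\widehat M$ also converges quickly to $\mathcal M_\mu$. Fix a small $\epsilon>0$, and let $\Omega$ be the event that all three matrices are within $\epsilon$ of $\mathcal M_\mu$. Its complement contributes $o(n^{-\alpha})$ to the risk of the truncated estimator. On $\Omega$, $|\widehat a|\le C$ and $\widehat c=\widehat a^{\mathrm T}J_n\widehat a=c_\mu+O(\epsilon)$.

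Condition on the $q_w$ and the reference sample, and work on $\Omega$. Put $\Theta_l=\int\varphi_l\mathbf f$, so that $\sum_l|\Theta_l|^2\le PK$. Because $\varphi_l^2=1+\varphi_{2l}/\sqrt2$,

$$
E\widehat\theta_l=e_1^{\mathrm T}\Theta_l+\widehat a^{\mathrm T}(M_n-\widehat M)\Theta_l,\qquad\mathrm{var}(\widehat\theta_l)\le(\widehat c+C|\Theta_{2l}|)/n.
$$

With $\widehat B=B(\widehat c)$, the conditional risk of (6) is therefore at most

$$
\big(\sqrt L\,\widehat B^{-\beta}+C\|M_n-\widehat M\|\big)^2+\frac{\widehat c\,\widehat B}n\,\frac{2\beta^2}{(\beta+1)(2\beta+1)}+\frac{C\widehat B^{1/2}}n .
$$

By (5), the terms involving $M_n-\widehat M$ contribute $o(n^{-\alpha})$ in expectation, as does the last term. The remaining terms sum to

$$
\frac{\beta\,\widehat c\,\widehat B}{(\beta+1)n}=r_n\{1+O(\epsilon)\}.
$$

All bounds are uniform over C1, and letting $\epsilon\downarrow0$ proves (8). When the $q_w$ are observed, the same calculation applies with $\widehat q_w=q_w$ and $\widehat M=M_n$. ∎
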